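# Voltage control of DC networks with low-loss lines: the sharp small-delay limit of time-invariant active damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active damping regulates the voltage of a DC network with unknown ZIP-loads, whatever its RL lines are, provided that the control acts without delay. In this paper we determine how much of this line-independence survives a small, known input delay $\tau$. We assume that the loads, filters and line ratios $R/L$ obey fixed bounds. We also assume that the largest growth rate $a$ induced by the loads exceeds the smallest line ratio $\rho$. We prove that, as $\tau\to0$, unknown line resonances can be stabilized up to the frequency

$$
\frac1\tau\Big(\ln\frac1{(a-\rho)\tau}+\frac32\ln\ln\frac1{(a-\rho)\tau}+\ln\big(8\sqrt{2\pi}\big)+o(1)\Big)
$$

and no further. The impossibility holds for all controllers whose small-signal model is time-invariant and independent of the lines, including centralized ones that measure every state and its first derivative. The limit is attained, with local exponential stability and for every topology, by a finite-dimensional decentralized controller that knows its own filter and measures only its own voltage. In comparison, the virtual-resistor controller of Cucuzzella, Kosaraju and Scherpen, with fixed gains, already fails at the frequency $\pi/(2\tau)$.

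## 1 Introduction

A load in a DC network is commonly modelled as a parallel connection of constant impedance (Z), current (I) and power (P) components. The P component has a negative incremental conductance, so it feeds every oscillation of the voltage. This includes the resonances between the line inductances and the filter capacitors. If the lines have low losses, these resonances must be damped by the converters. Their frequencies, however, depend on cable lengths and on a topology that the converters do not know. Since every converter reacts with some delay, it is natural to ask how wide a range of unknown resonances can be handled.

### 1.1 Literature review

Line-independent voltage controllers are designed in [2]. They are extended to ZIP-loads in [3], under the condition that the Z component dominates the P component. Cucuzzella, Kosaraju and Scherpen [1] remove this condition by feeding back the voltage derivative, which creates a virtual resistor in parallel with the load. Their result covers all RL lines and all P-loads below a known bound. A later design [4] gives exponential stability with a tunable region of attraction. These guarantees concern delay-free models.

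Sufficient decentralized conditions that take the coupling strength into account are given in [5] and, for frequency control with delays, in [6]. The negative results closest to ours concern particular controller structures. In [7], cascaded converters under local linear state feedback are destabilized by large line resistances. In [8], the passivity indices of cascaded PI controllers are bounded. For grid-connected converters, a delay $\tau$ is well known to turn proportional damping into negative damping at the frequency $\pi/(2\tau)$, and several compensators move this frequency upwards [9,10].

Bounds valid for all linear time-invariant controllers are known for the delay margin [11,12], where the plant is known and the delay is not. Our problem is the opposite one. To the best of our knowledge, not even the order of growth of the stabilizable frequency range was known.

### 1.2 Main contributions

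We add a known input delay $\tau$ to the model of [1] and consider low-loss lines, in the sense of Assumption 1. The contributions are the following.

1. *Impossibility:* For small $\tau$, no controller with a time-invariant, line-independent small-signal model stabilizes all line resonances up to a frequency beyond an explicit limit. Two nodes and one cable of unknown length are enough to show this (Theorem 1).

2. *Sharpness:* A decentralized voltage feedback reaches this limit, with local exponential stability, in heterogeneous networks of any size with unknown ZIP-loads (Theorem 2). The product of the delay and the limiting frequency is thus determined up to $o(1)$ as $\tau\to0$.

3. *Less restrictive conditions:* This product grows like $\ln(1/\tau)$, whereas the controller of [1] with fixed gains fails at $\pi/2$ (Proposition 1). We also give a non-asymptotic sufficient condition with the optimal leading term (Proposition 3).

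### 1.3 Organization of the paper

Section 2 collects the analytic tools, and Section 3 states the model and the problem. Section 4 proves the impossibility result, and Section 5 constructs the controllers. Section 6 evaluates the bounds on an example, and Section 7 concludes.

### 1.4 Notation

We write $j=\sqrt{-1}$, $\mathbb C_+=\{\operatorname{Re}s>0\}$, and $\overline{\mathbb C}_+$ for its closure. An analytic function is called *real* if it is real on the real axis. The identity matrix is $\mathcal I$, and $[v]=\operatorname{diag}\{v_1,\dots,v_n\}$. Logarithms and square roots are principal.

## 2 Frequency-domain framework

### 2.1 Preliminaries

We use four standard facts; see [13] for the first three and [14] for the last.

**(F1)** Let $\Psi$ be real and analytic in $\mathbb C_+$, with bounded imaginary part. Then $\Psi(s)/(1+s)$ belongs to the Hardy space $\mathcal H_2$. It is therefore the Laplace transform of a real function in $L^2(0,\infty)$, whose Fourier transform gives its boundary values.

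**(F2)** (Paley–Wiener.) If a function is analytic and $O(e^{-T\operatorname{Re}s}/|s|)$ on some right half-plane, its inverse Laplace transform vanishes a.e. on $(0,T)$. If an entire function of exponential type less than $T$ is square integrable on $\mathbb R$, its Fourier transform is supported in $(-T,T)$.

**(F3)** Let a real function be analytic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. Then it is a uniform limit on this set of stable real rational functions with the same value at $\infty$.

**(F4)** An equilibrium of a smooth retarded delay equation is locally exponentially stable if its linearization has no characteristic root in $\overline{\mathbb C}_+$.

### 2.2 Delay without phase lag

For $\Omega>0$, extend $\sigma(s)=\sqrt{s^2+\Omega^2}$ continuously from $\mathbb C_+$ to $\overline{\mathbb C}_+$. Then $\operatorname{Re}\sigma\ge0$, and $\sigma(s)-s\to0$ as $s\to\infty$. Hence

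$$
e^{-\tau\sigma(s)}=e^{-s\tau}\,e^{\tau(s-\sigma(s))}
$$

is a delay multiplied by a stable causal filter, to which (F3) applies. Nevertheless, $e^{-\tau\sigma(j\omega)}$ is real and positive for $|\omega|\le\Omega$. On this band the delay causes no phase lag, only an attenuation by a factor of at most $e^{\Omega\tau}$.

This function is the transmission factor of a waveguide below cut-off, also familiar from tunnelling [15]. It underlies both the bound and the controllers.

## 3 DC power network

### 3.1 Model

Consider the network of [1], with $n$ generation units, $m$ lines and incidence matrix $\mathcal B$, and let the input be delayed by $\tau>0$:

$$
\begin{aligned}
L_s\dot I_s&=-R_sI_s-V+u(t-\tau),\\
L_t\dot I_t&=-R_tI_t-\mathcal B^\top V,\\
C_s\dot V&=I_s+\mathcal BI_t-Z_l^{-1}V-I_l-[V]^{-1}P_l .
\end{aligned}\tag{1}
$$

The state $x=(I_s,I_t,V)$ consists of the generated currents, line currents and voltages. The matrices $L_s,R_s,C_s,L_t,R_t$ are diagonal and positive definite. The load parameters $Z_{li}^{-1},I_{li},P_{li}$ are nonnegative constants. Given references $V_i^*>0$, define the rates

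$$
a_i=\frac{P_{li}/V_i^{*2}-Z_{li}^{-1}}{C_{si}},\qquad r_i=\frac{R_{si}}{L_{si}},\qquad \omega_i=\frac1{\sqrt{L_{si}C_{si}}},\qquad \rho_k=\frac{R_{tk}}{L_{tk}} .
$$

The squared line resonance frequencies are the eigenvalues of

$$
\Lambda=C_s^{-1/2}\mathcal BL_t^{-1}\mathcal B^\top C_s^{-1/2}=\sum_k b_kb_k^\top ,
$$

where $b_k$ is the $k$-th column of $C_s^{-1/2}\mathcal BL_t^{-1/2}$.

### 3.2 Problem formulation

**Assumption 1** *(Low-loss networks).* Constants $0<\rho<a\le\gamma$ are fixed. For all nodes and lines,

$$
-\gamma\le a_i\le a,\qquad \rho\le\rho_k\le\gamma,\qquad r_i\le\gamma,\qquad\omega_i\le\gamma .
$$

Let $\mathcal N(\Omega)$ be the set of networks, of any size and topology, that satisfy Assumption 1 and $\Lambda\le\Omega^2\mathcal I$.

**Remark 1** *(Meaning of Assumption 1).* With $a_i=a$ and $\rho_k=\rho$, a fast uncontrolled line resonance grows at a rate close to $(a-\rho)/2$; see (8). Thus $a>\rho$ is the regime in which fast resonances need active damping. The bound on $\Lambda$ holds, for instance, if at each node $i$ the sum of $2/L_{tk}$ over the incident lines is at most $\Omega^2C_{si}$.

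Let $\dot{\tilde x}=A\tilde x+B\tilde u(t-\tau)$ be the linearization of (1) at the equilibrium with $V=V^*$.

**Assumption 2** *(Admissible controllers).* The controller has a small-signal model $D(s)\tilde u=N(s)\tilde x$, where the matrices $D$ and $N$ are real and analytic in $\mathbb C_+$. On some right half-plane, $D$ is invertible and $\|D^{-1}N\|=O(|s|)$. The pair $(D,N)$ is the same for networks that differ only in their line impedances and have the same equilibrium.

The characteristic roots of the closed loop are the zeros of

$$
\chi(s)=\det\begin{bmatrix}s\mathcal I-A&-e^{-s\tau}B\\-N(s)&D(s)\end{bmatrix}.
$$

**Remark 2** *(Scope of Assumption 2).* The controller may be centralized, unstable or infinite-dimensional. It may use $x$ and $\dot x$, and it may depend on the loads, the topology and the delay. Smooth nonlinear laws, such as that of [1], are covered through their linearization. Time-varying controllers are not covered, nor are adaptive controllers that identify the lines.

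**Objective 1** *(Robust voltage regulation).* For every network in $\mathcal N(\Omega)$, the closed loop has an equilibrium with $V=V^*$ whose linearization is exponentially stable.

Let $\Omega^*(\tau)$ be the supremum of the $\Omega$ for which admissible controllers achieve Objective 1. For $c\in\mathbb R$ and small $\tau$, define

$$
\Omega_c(\tau)=\frac1\tau\Big(\ell+\frac32\ln\ell+\ln\big(8\sqrt{2\pi}\big)+c\Big),\qquad \ell=\ln\frac1{(a-\rho)\tau}.\tag{2}
$$

In the proofs of the two theorems, time is measured in units of $\varepsilon=1/\Omega_c(\tau)$. The rates in Assumption 1 are then multiplied by $\varepsilon$, the matrix $\Lambda$ is multiplied by $\varepsilon^2$, and the delay becomes $T=\tau\Omega_c(\tau)$. As $\tau\to0$ we have $T\to\infty$ and $T/\ell\to1$, so (2) gives

$$
\varepsilon(a-\rho)=\big(e^c+o(1)\big)\,8\sqrt{2\pi T}\,e^{-T}.\tag{3}
$$

In particular, $\varepsilon$ tends to zero faster than every power of $1/T$.

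## 4 Limits of active damping

This section uses a *two-node network* with identical units, loads and references, satisfying Assumption 1 with $a_1=a_2=a$. Its single line has $R_t/L_t=\rho$. The nonzero eigenvalue of $\Lambda$ is $\lambda=2/(L_tC_{s1})$, and changing $\lambda$ amounts to changing the length of the cable.

The equilibrium has $I_t=0$ and does not depend on $\lambda$. Separating the sum and the difference of the two nodes gives $\det(s\mathcal I-A)=p(s)p_\lambda(s)$, where

$$
p(s)=(s-a)(s+r_1)+\omega_1^2,\qquad p_\lambda(s)=(s+\rho)p(s)+\lambda(s+r_1).\tag{4}
$$

### 4.1 The existing virtual resistor

The controller of [1], with $\Pi\ge[P_l]$, is

$$
u=R_sI_s+V^*-L_sK_1(V-V^*)-L_s\big(\Pi[V]^{-2}+K_2\big)\dot V.\tag{5}
$$

**Proposition 1** *(Failure at a quarter period).* Fix scalar gains $K_1,K_2,\Pi$. For all sufficiently small $\tau$, the two-node network with $\sqrt\lambda=\pi/(2\tau)$ and controller (5) has a characteristic root in $\mathbb C_+$.

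**Proof.** Put $k_1=K_1/C_{s1}$ and $k_2=(\Pi/V_1^{*2}+K_2)/C_{s1}$. The difference mode has the characteristic equation

$$
s-a+\frac{\lambda}{s+\rho}+\frac{\omega_1^2+e^{-s\tau}(k_1+k_2s)}{s+r_1(1-e^{-s\tau})}=0 .
$$

Set $s=j\pi/(2\tau)+z$. As $\tau\to0$, the left side tends to $2z-a+\rho-jk_2$, locally uniformly in $z$. By Hurwitz's theorem, there is a root whose real part tends to $(a-\rho)/2>0$. ∎

This is the known phase-lag mechanism [9], stated here for comparison.

### 4.2 A bound for every admissible controller

**Theorem 1** *(Impossibility).* Let Assumption 1 hold and let $c>0$. There is $\tau_0=\tau_0(c,a,\rho,\gamma)>0$ with the following property. For every $\tau<\tau_0$ and every controller satisfying Assumption 2, there is $\lambda\in(0,\Omega_c(\tau)^2]$ for which the two-node network has a characteristic root in $\mathbb C_+$.

The proof starts from the classical reduction of a real uncertain parameter to a function that omits a slit [16]. It then tests the phase of this function against a mixture of Kaiser's window kernels [17].

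**Proof.** Suppose that, along a sequence $\tau\to0$, there are controllers with no root in $\mathbb C_+$ for any such $\lambda$. We use the scaled time, in which $\lambda\in(0,1]$, and write $\chi_\lambda$ for the characteristic function.

*Step 1: a function with bounded phase.* By the Schur complement formula,

$$
\chi_\lambda=p\,p_\lambda\det D\,\det\big(\mathcal I-e^{-sT}D^{-1}N(s\mathcal I-A)^{-1}B\big).\tag{6}
$$

On some right half-plane, the last factor is $1+O(e^{-T\operatorname{Re}s})$. In particular, $\chi_0\not\equiv0$.

The parameter $\lambda$ enters only one row of $A$, and does so affinely. Hence $\chi_\lambda=(1-\lambda)\chi_0+\lambda\chi_1$. By Hurwitz's theorem, $\chi_0$ has no zero in $\mathbb C_+$. Moreover, $\chi_1/\chi_0$ omits $(-\infty,0]$ there, since the value $-y\le0$ would give a zero of $\chi_{1/(1+y)}$. Therefore

$$
\Psi(s)=\log\frac{\chi_1(s)}{\chi_0(s)}-\log(1+s^{-2})
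$$

is real and analytic in $\mathbb C_+$, with bounded imaginary part.

The boundary argument of $1+s^{-2}$ at $s=j\omega$ is $-\pi$ for $0<\omega<1$, and $0$ for $\omega>1$. Thus $\varphi(\omega)=\operatorname{Im}\Psi(j\omega)$ satisfies, almost everywhere,

$$
\varphi\ge0\ \text{ on }(0,1),\qquad |\varphi|\le\pi\ \text{ on }(1,\infty).\tag{7}
$$

*Step 2: what the controller cannot change.* By (4), in scaled time, the roots $y_1,y_2,y_3$ of $p_0$ are $O(\varepsilon)$, and their sum is $\varepsilon(a-r_1-\rho)$. Up to $O(\varepsilon^2)$ in its coefficients, $p_1$ equals $s^3+s+\varepsilon((\rho+r_1-a)s^2+r_1)$. Its roots are therefore

$$
z_1=-\varepsilon r_1+O(\varepsilon^2),\qquad z_{2,3}=\pm j+\tfrac12\varepsilon(a-\rho)+O(\varepsilon^2).\tag{8}
$$

For large $\operatorname{Re}s$, the function $\Psi_0=\log(p_1/p_0)-\log(1+s^{-2})$ is the Laplace transform of

$$
\psi_0(t)=\frac1t\Big(\sum_{i=1}^3\big(e^{y_it}-e^{z_it}\big)+2\cos t-2\Big).
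$$

Expanding the exponentials gives, uniformly for $0<t\le T$,

$$
\psi_0(t)=\varepsilon(a-\rho)(1-\cos t)+O(\varepsilon^2T).\tag{9}
$$

The constant in (9) depends only on $\gamma$.

By (F1), $\Psi/(1+s)$ is the Laplace transform of some $\vartheta\in L^2(0,\infty)$. By (6), $\Psi-\Psi_0=O(e^{-T\operatorname{Re}s})$ on some right half-plane. So (F2) shows that $\vartheta$ agrees on $(0,T)$ with the convolution of $e^{-t}$ and $\psi_0$. Hence

$$
\vartheta'+\vartheta=\psi_0\quad\text{on }(0,T).\tag{10}
$$

*Step 3: a test function.* Fix a nonzero $w\in C_c^\infty(0,\infty)$ with $w\ge0$, and let $W$ be its Laplace transform. For $T$ beyond the support of $w$, set

$$
q(\omega)=\int_0^\infty w(y)\frac{\sin((T-y)\xi)}{\xi}\,dy,\qquad \xi=\sqrt{\omega^2-1},\qquad g(\omega)=\omega(1-\omega^2)q(\omega).
$$

The function $q$ is even, entire and of exponential type less than $T$. It is positive on $[0,1]$, where $\xi$ is imaginary. For $\omega>1$ it equals $\operatorname{Im}(e^{jT\xi}W(j\xi))/\xi$, so it decays faster than every power. By (F2), the functions

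$$
\hat q(t)=\int_0^\infty q(\omega)\cos\omega t\,d\omega,\qquad \hat g(t)=\int_0^\infty g(\omega)\sin\omega t\,d\omega=-\hat q'(t)-\hat q'''(t)
$$

are smooth and supported in $(-T,T)$. Parseval's identity, $\hat g(0)=0$ and (10) give

$$
\int_0^\infty\varphi g\,d\omega=\int_0^T\vartheta\,(\hat g'-\hat g)\,dt=-\int_0^T\psi_0\,\hat g\,dt .
$$

Integration by parts also gives

$$
\int_0^T(1-\cos t)\,\hat g\,dt=\int_0^T\sin t\,(\hat q+\hat q'')\,dt=\hat q(0).
$$

Since $g\ge0$ on $[0,1]$, combining these identities with (7) and (9) yields

$$
\varepsilon(a-\rho)\int_0^\infty q\,d\omega\le\pi\int_1^\infty|g|\,d\omega+O(\varepsilon^2T^2)\int_0^\infty|g|\,d\omega .\tag{11}
$$

*Step 4: the constant.* Since $\omega\,d\omega=\xi\,d\xi$,

$$
\int_1^\infty|g|\,d\omega=\int_0^\infty\xi^2\big|\operatorname{Im}\big(e^{jT\xi}W(j\xi)\big)\big|\,d\xi\ \longrightarrow\ \frac2\pi\int_0^\infty\xi^2|W(j\xi)|\,d\xi .
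$$

The limit follows by expanding $|\sin|$ in its absolutely convergent Fourier series and applying the Riemann–Lebesgue lemma. The same substitution shows that $\int_1^\infty|q|\,d\omega=O(1)$.

On $[0,1)$, with $\sigma=\sqrt{1-\omega^2}$, we have

$$
q(\omega)=\frac{e^{T\sigma}W(\sigma)-e^{-T\sigma}W(-\sigma)}{2\sigma}\le Te^{T\sigma}W(0).
$$

Laplace's method at $\omega=0$ gives $\int_0^1q\,d\omega\sim\frac12W(1)e^T\sqrt{\pi/(2T)}$. By (3), the last term of (11) tends to zero, and in the limit (11) becomes

$$
2\pi e^c\,W(1)\le\int_0^\infty\xi^2|W(j\xi)|\,d\xi .\tag{12}
$$

By the Cauchy–Schwarz inequality, both sides of (12) are continuous in $w$ for the $L^2$ Sobolev norm of order three on $\mathbb R$. For $\delta>0$, consider

$$
W(z)=(z+\delta)^{-2}(z+1)^{-2}.
$$

Its inverse transform is the convolution of $ye^{-\delta y}$ and $ye^{-y}$ on $[0,\infty)$, so it is nonnegative. Extended by zero, it has finite Sobolev norm of order three, because $W(j\xi)=O(\xi^{-4})$. By translation, cut-off and mollification, it is a limit in this norm of nonnegative functions in $C_c^\infty(0,\infty)$. Hence (12) holds for this $W$, and

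$$
\frac{\pi e^c}{2(1+\delta)^2}\le\int_0^\infty\frac{d\xi}{1+\xi^2}=\frac\pi2 .
$$

Letting $\delta\to0$ contradicts $c>0$. ∎

## 5 Robust decentralized control

We now show that the bound of Theorem 1 is attained. Node $i$ uses a minimal realization of

$$
u_i=V_i^*-C_{si}(L_{si}s+R_{si})\,K(s)\,(V_i-V_i^*).\tag{13}
$$

Here $K$ is real rational and strictly proper, has a pole at $0$, and is the same at all nodes. The law (13) is proper and satisfies Assumption 2. It places the virtual admittance $C_{si}e^{-s\tau}K(s)$ in parallel with the load.

### 5.1 A scalar test and an explicit condition

Let $\mathcal Y(\Omega)$ be the set of finite sums

$$
h(s)=s-\alpha+\sum_i\frac{\mu_i}{s+r_i}+\sum_k\frac{m_k}{s+\rho_k}
$$

with $\alpha\in[-\gamma,a]$, $r_i\in(0,\gamma]$, $\rho_k\in[\rho,\gamma]$, $\mu_i,m_k\ge0$, $\sum\mu_i\le\gamma^2$ and $\sum m_k\le\Omega^2$.

**Proposition 2** *(Scalar test).* Suppose that $h(s)+e^{-s\tau}K(s)\ne0$ for every $h\in\mathcal Y(\Omega)$ and every $s\in\overline{\mathbb C}_+$ that is not a pole of $K$. Then (13) achieves Objective 1, and the equilibrium of the nonlinear closed loop is locally exponentially stable.

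**Proof.** Each controller has an observable mode at $0$, so it can hold any constant output when $V_i=V_i^*$. Hence the required equilibrium exists. By (F4), it suffices to exclude nonzero solutions of the linearization that are proportional to $e^{st}$, with $s\in\overline{\mathbb C}_+$.

Suppose that $s$ is a pole of $K$. Then it is a pole of every controller, and controllability forces $\tilde V=0$. The linearized equations (1) give, in turn, $\tilde I_t=0$, $\tilde I_s=0$ and $\tilde u=0$. By observability, the controller states vanish too.

Otherwise, all variables are determined by $v=C_s^{1/2}\tilde V$, which we normalize to $\|v\|=1$. It satisfies

$$
\Big(\big(s+e^{-s\tau}K(s)\big)\mathcal I+\operatorname{diag}\Big\{\frac{\omega_i^2}{s+r_i}-a_i\Big\}+\sum_k\frac{b_kb_k^\top}{s+\rho_k}\Big)v=0 .
$$

Multiply on the left by the conjugate transpose of $v$. This gives $h(s)+e^{-s\tau}K(s)=0$ with $\alpha=\sum a_i|v_i|^2$, $\mu_i=\omega_i^2|v_i|^2$ and $m_k=|b_k^\top v|^2$. Since $h\in\mathcal Y(\Omega)$, this is a contradiction. ∎

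The first design uses the filter of Subsection 2.2 directly. As in [5], passivity is used at low frequencies and a gain bound at high frequencies.

**Proposition 3** *(Non-asymptotic condition).* Let Assumption 1 hold. If

$$
\tau\sqrt{\Omega^2+\gamma^2}<\ln\frac1{a\tau}-1,\tag{14}
$$

then some controller (13) achieves Objective 1. Its only pole in $\overline{\mathbb C}_+$ is the integrator.

**Proof.** Put $\bar\Omega=\sqrt{\Omega^2+\gamma^2}$, $\hat\Omega=\bar\Omega+1/\tau$ and $\sigma=\sqrt{s^2+\hat\Omega^2}$. For $\eta>0$, let

$$
E(s)=\frac{e^{-\tau\sigma}}{\tau(1+\eta\sigma)} .
$$

By (14), $e^{-\tau\hat\Omega}/\tau>a$. So, for small $\eta$, $E(j\omega)>a$ whenever $|\omega|\le\hat\Omega$. Moreover, $|E|\le1/\tau<\hat\Omega-\bar\Omega^2/\hat\Omega$ on $\overline{\mathbb C}_+$.

Take $K=K_0+k_0/s$, where $k_0>0$ and $K_0$ is a stable, strictly proper approximation of $e^{s\tau}E$ given by (F3). Note that $\operatorname{Re}(e^{-s\tau}/s)\ge-\tau$ on $\overline{\mathbb C}_+\setminus\{0\}$. If $k_0$ and the approximation error are small, then

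$$
\operatorname{Re}\big(e^{-j\omega\tau}K(j\omega)\big)>a\quad(0<|\omega|\le\hat\Omega),\qquad |K(j\omega)|<|\omega|-\frac{\bar\Omega^2}{|\omega|}\quad(|\omega|\ge\hat\Omega).
$$

Every $h\in\mathcal Y(\Omega)$ satisfies $\operatorname{Re}h\ge-a$ on $\overline{\mathbb C}_+$ and $|\operatorname{Im}h(j\omega)|\ge|\omega|-\bar\Omega^2/|\omega|$. Hence, for every $\nu\ge0$, the function $s(h+\nu+e^{-s\tau}K)$ has no zero on the imaginary axis; at $s=0$ it equals $k_0$.

Its zeros in $\mathbb C_+$ remain bounded for bounded $\nu$, so their number does not depend on $\nu$. For large $\nu$ there are none, because $h+\nu+e^{-s\tau}K$ has positive real part. Taking $\nu=0$, Proposition 2 applies. ∎

### 5.2 An optimal controller

Condition (14) has the same leading term as (2). Two further ingredients give the remaining terms. A Gaussian filter concentrates the damping at low frequencies, where the attenuation is strongest. A denominator lets the phase above the band use almost the whole range allowed by (7).

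**Theorem 2** *(Closed-loop stability up to the limit).* Let Assumption 1 hold and let $c<0$. There is $\tau_0=\tau_0(c,a,\rho,\gamma)>0$ such that, for each $\tau<\tau_0$, one filter $K$ has the following property. For every network in $\mathcal N(\Omega_c(\tau))$, the closed loop (1), (13) has a locally exponentially stable equilibrium with $V=V^*$, and Objective 1 holds.

**Proof.** We use the scaled time. It is enough to verify the test of Proposition 2 for

$$
h(s)=s-\varepsilon\alpha+\sum_i\frac{\varepsilon^2\mu_i}{s+\varepsilon r_i}+\sum_k\frac{m_k}{s+\varepsilon\rho_k},\qquad \lambda:=\sum_km_k\le1-T^{-2}.\tag{15}
$$

Indeed, $\Omega_{c'}^2\le(1-T^{-2})\Omega_c^2$ for any $c'<c$ and small $\tau$. So (15) yields the theorem for $c'$, and every $c'<0$ is covered by taking $c=c'/2$.

*Step 1: the controller.* Choose $\eta>0$ with $(1+\eta)^{-9}>e^c$, and let

$$
\Phi(\sigma)=\frac1{1+\eta}\Big(\frac{\sigma}{(\sigma+\eta)(1+\eta\sigma)}\Big)^4 .
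$$

Then $\Phi(1)>e^c$. For $\operatorname{Re}\sigma\ge0$ we have $|\Phi|\le1/(1+\eta)$ and $\Phi=O(\min\{|\sigma|^4,|\sigma|^{-4}\})$. With $\sigma=\sqrt{s^2+1}$, define

$$
\begin{aligned}
\kappa(s)&=\int_0^\infty e^{-st-t^2/(2T)}\,dt, &\qquad \beta(s)&=\Phi(\sigma)\,\frac{\sigma+1}{\sigma-1}\,\big(e^{-T\sigma}-e^{-T}\big),\\
f(s)&=4\sigma^2(1+\sigma)^2\,\Phi(\sigma)\,e^{-T\sigma}\kappa(s), &\qquad d(s)&=(1-\beta)^2-4s^2\beta .
\end{aligned}
$$

The singularity of $\beta$ at $\sigma=1$ is removable. On $\overline{\mathbb C}_+$,

$$
|\kappa|\le\sqrt{\frac{\pi T}2},\qquad|\kappa'|\le T,\qquad|s\kappa-1|\le\frac2{|s|\sqrt T},\qquad\operatorname{Re}\kappa(j\omega)=\sqrt{\frac{\pi T}2}\,e^{-T\omega^2/2}.\tag{16}
$$

The third bound follows from two integrations by parts.

As $s\to\infty$, $e^{sT}f\to0$ and $d\to1$. By (F3), there are stable real rational functions $f_1,d_1$ with $f_1(\infty)=0$, $d_1(\infty)=1$ and

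$$
|e^{-sT}f_1-f|\le e^{-2T},\qquad|d_1-d|\le e^{-2T}\qquad\text{on }\overline{\mathbb C}_+ .
$$

Set

$$
K=\frac{f_1}{d_1}+K_0,\qquad K_0(s)=\frac{\varepsilon^2\rho^2}{s}+\frac{\varepsilon\rho}{1+T^2s}.
$$

Since $d(0)\to1$, this strictly proper function has a pole at $0$ for large $T$. In the original time unit, the filter is $\varepsilon^{-1}K(\varepsilon s)$.

Suppose that the test fails along a sequence $T\to\infty$. For each $T$ there are then a function $h$ as in (15) and a point $s\in\overline{\mathbb C}_+\setminus\{0\}$ with $h(s)+e^{-sT}K(s)=0$. Put $y=h(s)+e^{-sT}K_0(s)$. Multiplying the equation by $d_1(s)$ gives

$$
d(s)\,y+f(s)=O\big(e^{-2T}(1+|y|)\big).\tag{17}
$$

We pass to subsequences freely. In particular, assume that $s\to s_\infty\in\overline{\mathbb C}_+\cup\{\infty\}$ and $\lambda\to\lambda_\infty\in[0,1]$. If $s_\infty\ne0$, then

$$
y=s+\lambda/s+O(\varepsilon).\tag{18}
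$$

*Step 2: $s_\infty$ lies on the segment $[-j,j]$.* Suppose not. The function

$$
s^2\beta=\Phi(\sigma)(1+\sigma)^2\big(e^{-T\sigma}-e^{-T}\big)
$$

is bounded, so $\beta$ and $d$ are bounded along the sequence. By (16), $s\kappa\to1$, and hence $f/s=4\sigma^2\beta+o(1)$. Dividing (17) by $s$ and using (18) gives $d(1+\lambda s^{-2})+4\sigma^2\beta\to0$. By the definition of $d$, this reads

$$
(1-\lambda)(1+\beta)^2+\lambda(1+s^{-2})(1-\beta)^2\to0 .\tag{19}
$$

If $s_\infty\in\mathbb C_+$, then $\beta\to0$. Thus $s_\infty^2=-\lambda_\infty$, which is impossible.

Otherwise, $s_\infty$ is infinite, or imaginary with modulus greater than one. Then $1+s^{-2}$ has a positive limit, and $|(\sigma+1)/(\sigma-1)|\to1$. We may therefore assume that $\beta\to\beta_\infty$ with $|\beta_\infty|\le1/(1+\eta)$. The number $(1+\beta_\infty)/(1-\beta_\infty)$ has positive real part, so its square is not in $(-\infty,0]$. This contradicts (19).

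*Step 3: the ends of the segment.* Let $\omega=\operatorname{Im}s$. We claim that, for large $T$,

$$
1-\omega^2\ge\frac1{4T^2}.\tag{20}
$$

Only the case $s_\infty=\pm j$ needs proof. There $\sigma\to0$, $d\to1$ and $f=O(|\sigma|^6)$. So (17) and (18) give

$$
\sigma^2(1+o(1))=1-\lambda+O(\varepsilon).
$$

Since $1-\lambda\ge T^{-2}$, it follows that $1+s^2=(1-\lambda)(1+o(1))$. The imaginary part of this relation gives $\operatorname{Re}s=o(1-\lambda)$. The real part then gives $1-\omega^2=(1-\lambda)(1+o(1))$, which proves (20).

*Step 4: the damping supplied by the controller.* By Steps 2 and 3, $s$ eventually lies in the rectangle

$$
\mathcal R=\{0\le\operatorname{Re}s\le1,\ |\operatorname{Im}s|<1\}.
$$

On $\mathcal R$ we have $\operatorname{Re}\sigma^2>0$, so $\operatorname{Re}\sigma\ge|\sigma|/\sqrt2$. Hence $\sigma^ke^{-T\sigma}=O(T^{-k})$ for each fixed $k\ge0$. With $d\sigma/ds=s/\sigma$ and (16), this shows that $f$ and $f'$ are $O(T^{-3})$.

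In the same way, $\beta$ and $\beta'$ are $O(T^{-2})$ where $|\sigma-1|\ge1/2$. Where $|\sigma-1|\le1/2$ they are exponentially small, by Cauchy's estimates from the circle $|\sigma-1|=3/4$. Consequently, with $E=f/d$,

$$
d\to1,\qquad E\to0,\qquad E'\to0\qquad\text{uniformly on }\mathcal R.\tag{21}
$$

Then (17) shows that $y$ is bounded and that

$$
y+E(s)=O(e^{-2T})=o(\varepsilon).\tag{22}
$$

At the point $j\omega$, the numbers $\sigma=\sqrt{1-\omega^2}$, $\beta$ and $d$ are real. Since $\sigma+\omega^2/2=1-(1-\sigma)^2/2$, (16) gives

$$
\operatorname{Re}E(j\omega)=\frac{8\sqrt{2\pi T}\,e^{-T}}{d(j\omega)}\left[\frac{\sigma^2(1+\sigma)^2}4\,\Phi(\sigma)\,e^{T(1-\sigma)^2/2}\right].\tag{23}
$$

If $\sigma\to1$, the bracket is at least $\Phi(1)-o(1)$. If $\sigma$ stays away from $1$, the bracket tends to infinity, because $\sigma\ge1/(2T)$ by (20).

Recall that $\Phi(1)>e^c$. By (3) and (21), there is therefore $\delta>0$ such that, for large $T$,

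$$
\operatorname{Re}s+\operatorname{Re}E(s)\ \ge\ \operatorname{Re}E(j\omega)\ \ge\ \varepsilon(a-\rho+\delta).\tag{24}
$$

*Step 5: the remaining damping.* The missing amount $\varepsilon\rho$ comes from $K_0$ at very low frequencies, and from the lines elsewhere. Let $S=\sum_km_k/|s+\varepsilon\rho_k|^2$. Then

$$
\operatorname{Re}h(s)\ge\operatorname{Re}s-\varepsilon a+\varepsilon\rho S .
$$

Also, $|(e^{-sT}-1)K_0|\le T|sK_0|\le T(\varepsilon^2\rho^2+\varepsilon\rho T^{-2})=o(\varepsilon)$. Taking real parts in (22), using (24) and dividing by $\varepsilon$, we obtain

$$
\delta+\rho\Big(S+\operatorname{Re}\frac1{1+T^2s}-1\Big)\le o(1).\tag{25}
$$

Both $S$ and $\operatorname{Re}\,(1+T^2s)^{-1}$ are nonnegative. If $|s|\le T^{-3}$ along a subsequence, the latter tends to $1$, which contradicts (25).

Otherwise $|s|\ge T^{-3}$, so $\varepsilon=o(|s|)$. Formula (23) at $\omega=0$ gives $E(0)=O(\varepsilon)$, and then (21) gives $E(s)=o(|s|)$. Furthermore, $s+\varepsilon\rho_k=s(1+o(1))$ uniformly in $k$. Thus (22) becomes

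$$
s\,(1+o(1))+\frac\lambda s\,(1+o(1))=0 .
$$

It follows that $S=\lambda|s|^{-2}(1+o(1))\to1$, which again contradicts (25). ∎

**Corollary 1** *(Sharp delay limit).* Under Assumptions 1 and 2, as $\tau\to0$,

$$
\tau\,\Omega^*(\tau)=\ln\frac1{(a-\rho)\tau}+\frac32\ln\ln\frac1{(a-\rho)\tau}+\ln\big(8\sqrt{2\pi}\big)+o(1).
$$

The same formula holds if only controllers of the form (13) are allowed.

**Proof.** The sets $\mathcal N(\Omega)$ increase with $\Omega$. For every $c>0$, Theorems 1 and 2 therefore give $\Omega_{-c}(\tau)\le\Omega^*(\tau)\le\Omega_c(\tau)$ for small $\tau$, in either class of controllers. ∎

**Remark 3** *(Available information).* The bound $\gamma$ does not appear in the limit. Within Assumption 2, communication, current sensors, derivative feedback and exact knowledge of the loads together improve $\tau\Omega^*$ by only $o(1)$.

**Remark 4** *(Robustness).* Like (5), the controller (13) needs $R_{si}$, $L_{si}$ and a bound on the P-load. It also needs $C_{si}$, $\tau$ and the bounds defining $\mathcal N(\Omega)$. The filter of Theorem 2 may be unstable and of high order. We do not estimate its region of attraction or its tolerance to parameter errors.

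## 6 Illustrative example

The following numbers are evaluations of the formulas above; no simulation is involved. Take $V_i^*=380$ V, $C_{si}=2$ mF, $L_{si}=2$ mH and pure P-loads of at most $14.44$ kW. Then $a=50\ \mathrm s^{-1}$. Let $\rho=10\ \mathrm s^{-1}$, $\gamma=500\ \mathrm s^{-1}$ and $\tau=100\ \mu$s.

| Frequency | $\Omega\tau$ | Line inductance in the two-node network |
|---|---|---|
| Quarter-period frequency $\pi/(2\tau)$ | 1.57 | 4.05 µH |
| Guaranteed by Proposition 3 | 4.29 | 0.54 µH |
| Formula (2) with $c=0$ | 11.1 | 0.08 µH |

Only the second row is a guarantee at this value of $\tau$. The other two evaluate asymptotic results. At such frequencies, the averaged model (1) is appropriate only if the switching and sampling periods are much shorter than the delay.

The lines simulated in [1] have $\rho_k>2\times10^4\ \mathrm s^{-1}$, far above the corresponding $a_i$. Theorem 1 therefore says nothing against that example. It concerns the guarantee for arbitrary RL lines, which includes low-loss ones.

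## 7 Conclusions and future works

In the low-loss regime, a small input delay reduces the line-independence obtained in [1] to a finite band of line resonances. For controllers with a time-invariant, line-independent small-signal model, we have determined the width of this band up to $o(1/\tau)$. A decentralized voltage feedback attains it locally on every topology.

Three questions remain open: the least controller order needed to approach the limit, the size of the achievable region of attraction, and the transient cost of exceeding the limit by identifying the lines online.

## References

[1] M. Cucuzzella, K. C. Kosaraju, J. M. A. Scherpen, "Voltage control of DC networks: robustness for unknown ZIP-loads," arXiv:1907.09973, 2019.

[2] M. Tucci, S. Riverso, G. Ferrari-Trecate, "Line-independent plug-and-play controllers for voltage stabilization in DC microgrids," *IEEE Trans. Control Syst. Technol.*, 2018.

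[3] P. Nahata, R. Soloperto, M. Tucci, A. Martinelli, G. Ferrari-Trecate, "A passivity-based approach to voltage stabilization in DC microgrids with ZIP loads," *Automatica*, 2020.

[4] J. Ferguson, M. Cucuzzella, J. M. A. Scherpen, "Increasing the region of attraction in DC microgrids," *Automatica*, 2023.

[5] K. Laib, J. Watson, Y. Ojo, I. Lestas, "Decentralized stability conditions for DC microgrids: beyond passivity approaches," arXiv:2109.02708, 2021.

[6] R. Pates, E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[7] G. Cezar, R. Rajagopal, B. Zhang, "Stability of interconnected DC converters," arXiv:1503.08383, 2015.

[8] Z. Sun, S. Jiang, X. Peng, X. He, H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503, 2026.

[9] L. Harnefors, X. Wang, A. G. Yepes, F. Blaabjerg, "Passivity-based stability assessment of grid-connected VSCs – an overview," *IEEE J. Emerg. Sel. Topics Power Electron.*, vol. 4, no. 1, pp. 116–125, 2016.

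[10] S. A. Obi, J.-J. Jung, "LC-resonance placement limits and damping recovery in virtual-admittance-based grid-forming inverter control," arXiv:2610.39951, 2026.

[11] R. H. Middleton, D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, no. 7, 2007.

[12] A. Ringh, J. Karlsson, A. Lindquist, "An analytic interpolation approach to stability margins with emphasis on time delay," *IEEE Trans. Autom. Control*, pp. 105–120, 2022.

[13] P. Koosis, *Introduction to $H_p$ Spaces*, 2nd ed., Cambridge University Press, 1998.

[14] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[15] T. E. Hartman, "Tunneling of a wave packet," *J. Appl. Phys.*, vol. 33, 1962.

[16] P. P. Khargonekar, A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

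[17] J. F. Kaiser, R. W. Schafer, "On the use of the $I_0$-sinh window for spectrum analysis," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 28, 1980.
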